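# Online Bin Covering: Matching Dual Harmonic with Few Open Bins in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In bin covering, items are distributed among bins so that as many bins as possible receive a total size of at least one. Dual Harmonic keeps $k$ bins open. Up to a fraction $1/k$ and an additive constant, the number of bins it covers is the *harmonic weight* of the input, the total size after rounding each item down to a unit fraction. We ask how many open bins this performance really requires.

The answer depends exponentially on how the items are ordered. In worst order, $\Omega(\sqrt{k}/\log k)$ open bins are necessary, even for randomized algorithms. In uniformly random order, $O(\log^4 k)$ open bins suffice. The guarantee holds in expectation on every multiset of items, up to an additive constant polynomial in $k$. The algorithm is deterministic and knows nothing about the input in advance; we do not restrict its running time or memory. We also show that $\Omega(\log k/\log\log k)$ open bins are necessary in random order.

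## 1 Introduction

In bin covering [2], items of size less than one are placed in bins, and a bin counts if its items have total size at least one. In the online version, each item must be placed before the next is revealed. When goods are packed from a conveyor belt, every bin in use occupies a packing station, so the number of open bins is a scarce resource.

The two standard algorithms are Dual Next-Fit (DNF), with one open bin, and Dual Harmonic ($\mathrm{DH}_k$), with $k$. Both have competitive ratio $\frac12$, which is optimal for deterministic algorithms [8]. Christ, Favrholdt, and Larsen [6] therefore compared them under other measures. They showed that $\mathrm{DH}_k$, for $k\ge2$, is better by a factor $\frac32$ under relative worst order analysis [5]; see also Epstein, Favrholdt, and Kohrt [9]. They also showed that its random order ratio [14] is only $\frac12$, and concluded that a random order takes away its advantage over DNF. Fischer and Röglin later proved that the random order ratio of DNF is at most $\frac23$ [11] and strictly above $\frac12$ [12].

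The random order ratio judges each algorithm on its own worst multiset of items. On a fixed multiset, the advantage of Dual Harmonic can survive. If the sizes $\frac12$ and $\frac13$ are equally likely, DNF covers only $\frac{48}{55}$ times as many bins as $\mathrm{DH}_2$. This suggests a question: *how many open bins does it take to keep up with $\mathrm{DH}_k$ on every multiset, and does a random order help?*

The natural yardstick is the harmonic weight, $H(I)=\sum_{x\in I}1/\lceil 1/x\rceil$. It is what $\mathrm{DH}_k$ approaches as $k$ grows, and no algorithm with a bounded number of open bins does asymptotically better in worst order. The *loss* of an algorithm is the fraction of $H(I)$ that it may fail to turn into covered bins. The loss of $\mathrm{DH}_k$ is $\Theta(1/k)$ in both orders. We obtain the following bounds on the number of open bins for a loss of at most $1/k$.

| | Necessary, even with randomization | Sufficient, deterministically |
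|---|---|---|
| Worst order | $\Omega(\sqrt k/\log k)$ (Theorem 1) | $k$ (by $\mathrm{DH}_k$) |
| Random order | $\Omega(\log k/\log\log k)$ (Theorem 2) | $O(\log^4k)$ (Theorem 3) |

Our main result is Theorem 3. In terms of the number $m$ of open bins, it gives a loss of $\exp(-\Omega(m^{1/4}))$ in random order. We know of no earlier bound better than the $\Theta(1/m)$ of Dual Harmonic. Csirik, Johnson, and Kenyon [7] obtain asymptotically optimal coverings for discrete distributions, but with an unlimited number of open bins.

The algorithm rests on a dichotomy. Either much of the rounded input can be assembled into bins that are exactly full, or its sizes are varied enough to close a gap with exponentially small error. The second case is related to a question of Erdős and Graham [10]: how closely can subsums of a multiset of unit fractions with total $K$ approach $1$ from below? Korsky [15] recently proved the bound $\exp(-c\sqrt{K\log K})$. We need a version with an arbitrary target, approached from above, and prove it in Lemma 2. The merging of equal fractions and the random subsum used there are Korsky's. Two other ingredients have precedents. Splitting slots along a tree is used in windows scheduling [3], and reserving room for items according to their frequencies is used in [4], for instance.

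Below, we define the problem and the algorithms. Each performance measure is defined in the section that uses it.

### Bin Covering

An input is a sequence $I$ of item sizes in $(0,1)$. A bin is *covered* if its items have total size at least one, and $\mathsf A(I)$ is the number of bins covered by the algorithm $\mathsf A$. For a randomized algorithm, $\mathsf A(I)$ is the expected number. A nonempty bin is *open* until the algorithm closes it, after which it receives no items. An algorithm is *$m$-bounded* if it never has more than $m$ open bins. Following [6], it is *reasonable* if it is $m$-bounded for some $m$ and closes each bin exactly when it becomes covered.

An item of size $x$ has *type* $j=\lceil 1/x\rceil$, so that $\frac1j\le x<\frac1{j-1}$, and *weight* $\frac1j$. Thus, $H(I)$ is the total weight of $I$.

#### Dual Next-Fit and Dual Harmonic

DNF places all items in one bin until it is covered, and then starts another. $\mathrm{DH}_k$, the dual of the algorithm of Lee and Lee [16], runs one copy of DNF for each of the types $2,\dots,k$ and one for all remaining items. In particular, $\mathrm{DH}_1$ is DNF.

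#### Lanes

We call a copy of DNF a *lane*. It is convenient to describe algorithms in terms of *planned bins*, allowing them to discard items and to abandon bins.

**Lemma 1.** An online procedure with at most $m$ planned bins open at a time can be turned into a reasonable algorithm with $m$ lanes that covers at least as many bins.

**Proof.** Give each planned bin its own lane for as long as it is open, and send its items there. Send discarded items to any of the $m$ lanes. If a planned bin receives a total size of at least one, its lane closes a bin during that time. ∎

## 2 Worst Order Analysis

Worst order analysis [5] evaluates an algorithm by $\mathsf A_W(I)=\min_\sigma\mathsf A(\sigma(I))$, where $\sigma$ ranges over all permutations. The *worst order loss* of $\mathsf A$ is the infimum of all $\varepsilon$ for which there is a constant $b$ such that
$$\mathsf A_W(I)\ge(1-\varepsilon)H(I)-b\qquad\text{for all } I .$$
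We first justify the comparison with $H$.

**Proposition 1.** For all $k\ge1$ and all $I$,
$$\Big(1-\frac1{k+2}\Big)H(I)-k\;\le\;\mathrm{DH}_k(I)\;\le\;\Big(1+\frac1k\Big)H(I).$$
Moreover, every $m$-bounded algorithm satisfies $\mathsf A_W(I)\le(1+\frac1k)H(I)+mk$.

**Proof.** A bin closed by $\mathrm{DH}_k$ for a type $j\le k$ has weight one. Any other closed bin has weight below $1+\frac1{k+1}$, and each open bin has weight below one. This gives the first inequality.

Divide the items into the $k$ groups used by $\mathrm{DH}_k$. An item of type above $k$ has size less than $\frac{k+1}{k}$ times its weight. Hence, a covered bin with items from only one group has weight at least $\frac k{k+1}$, which gives the second inequality. If the groups are presented one after the other, an $m$-bounded algorithm mixes groups in at most $m(k-1)$ bins. This gives the last claim. ∎

The next theorem shows that, in worst order, the loss decreases only polynomially with the number of open bins.

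**Theorem 1.** Let $m\ge 2$. The worst order loss of an $m$-bounded algorithm is at least $1/(m^2+3m+3)$ if it is deterministic, and $\Omega(1/(m\log m)^2)$ if it is randomized.

**Proof.** All items will be unit fractions, so sizes and weights agree. The *gap* of an uncovered bin is one minus its total size.

**Deterministic algorithms:** The $m+1$ sizes $\frac12,\dots,\frac1{m+2}$ differ pairwise by at least $\gamma=\frac1{(m+1)(m+2)}$. For each open bin with gap $g$, at most one of them lies in $[g,g+\gamma)$. The adversary always gives a size outside all these intervals. Every covered bin then has weight at least $1+\gamma$, so the loss is at least $\gamma/(1+\gamma)$.

**Randomized algorithms:** Choose an even $J=O(m\log m)$ such that $[J,2J)$ contains at least $8m$ primes, and let $\gamma=1/(4J^2)$. The input consists of $r$ independent runs. Each run has $J/2$ items of size $1/p$, for a uniformly random one of these primes $p$. Its weight lies in $(\frac14,\frac12]$.

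Call a bin *tight* if its weight is below $1+\gamma$ when it becomes covered. A bin covered during a run was open at the start of the run, say with gap $g$. It can become tight only if $t/p\in[g,g+\gamma)$ for some $1\le t\le J/2$. Such fractions for different primes differ by more than $\gamma$, so at most one prime works for each bin. The expected number of tight bins is therefore at most $r/8\le \mathrm E[H(I)]/2$.

All other covered bins have weight at least $1+\gamma$. Hence, $(1+\gamma)\,\mathrm E[\mathsf A(I)]\le(1+\frac\gamma2)\,\mathrm E[H(I)]$. Letting $r\to\infty$ shows that the loss is at least $\gamma/(2+2\gamma)$. ∎

Thus, keeping up with $\mathrm{DH}_k$ in worst order takes $k^{\Theta(1)}$ open bins.

## 3 Random Order Analysis

Random order analysis [14] uses $\mathsf A_R(I)=\mathrm E_\sigma[\mathsf A(\sigma(I))]$ for a uniformly random permutation $\sigma$. The *random order loss* is defined like the worst order loss, with $\mathsf A_R$ in place of $\mathsf A_W$.

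A sequence of independent, identically distributed items is in uniformly random order, given its multiset. We may therefore use such sequences to prove lower bounds. We begin by showing that a random order does little for Dual Harmonic itself.

**Proposition 2.** The random order loss of $\mathrm{DH}_k$ lies between $\frac1{4k+5}$ and $\frac1{k+2}$.

**Proof.** The upper bound follows from Proposition 1. For the lower bound, let each item have size $\frac1{k+1}$ or $\frac1{k+2}$ with equal probability. All items go to the same lane. A bin takes $k+1$ items with probability $2^{-(k+1)}$, and $k+2$ items otherwise. In the limit, the weight used per bin is
$$\big(k+2-2^{-(k+1)}\big)\cdot\frac12\Big(\frac1{k+1}+\frac1{k+2}\Big)\ge1+\frac1{4(k+1)} .$$
The bound follows. ∎

For $k=1$, the left-hand side is $\frac{55}{48}$, as used in the introduction. Next, we limit what any algorithm can achieve.

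**Theorem 2.** For $m\ge2$, every $m$-bounded algorithm, deterministic or randomized, has random order loss at least $\exp(-O(m\log m))$.

**Proof.** Consider the first $m+1$ primes. The largest is $q=O(m\log m)$, and their product is $\Pi\le 4^q$. Let each of $n$ items have size $1/p$, with $p$ drawn independently and uniformly from these primes. By Lemma 1, we may assume that the algorithm is reasonable.

If $\sum_p t_p/p=1$ for nonnegative integers $t_p$, then each $p$ divides $t_p$, so only one term is nonzero. Hence, a covered bin containing different sizes has weight at least $1+1/\Pi$. Call a step *mixing* if it places an item in a bin containing a different size.

Divide the input into blocks of $m+1$ items. Let $c_p$ be the current number of items in open bins that contain only the size $1/p$. With probability at least $(m+1)^{-(m+1)}$, a block begins with one item of size $1/p$ for each $p$ that divides $c_p$ at its start. Suppose none of these steps is mixing. A bin containing only the size $1/p$ is closed with exactly $p$ items, so afterwards no $c_p$ is divisible by $p$. This requires $m+1$ open bins, a contradiction.

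A bin holds at most $q$ items. The expected number of covered bins containing different sizes is thus at least $n/(q(m+1)^{m+2})-m-1$. Since $H(I)\le n$, the loss is at least $1/(q\,\Pi\,(m+1)^{m+2})$. ∎

The rest of the section develops the algorithm. Throughout, $L$ is a sufficiently large integer and $N=2^L$.

### 3.1 Subsums of unit fractions

For $n\ge2$, let $P(n)$ be the largest prime factor of $n$, and call $a(n)=n/P(n)$ the *parent* of $n$. This makes $\{1,\dots,N\}$ a tree with root $1$ and depth at most $L$. A multiset of fractions $1/n$, with $2\le n\le N$, is *reduced* if each $1/n$ occurs fewer than $P(n)$ times. Any sub-multiset of a reduced multiset is reduced.

**Lemma 2.** There is an absolute constant $K$ with the following property. If $B$ is reduced and has sum at least $KL^2$, then for every $g\in[\frac1{20},\frac1{10}]$, some sub-multiset of $B$ has its sum in $[g,g+\frac1N]$.

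**Proof.** Let $s=C_0L$, where $C_0$ is a large constant. We choose $K$ large in terms of $C_0$. Let $c_n$ be the multiplicity of $1/n$ in $B$, and let $w_n=c_n/n$. Since $B$ is reduced, $w_n<1/a(n)\le1$.

Delete all fractions with denominators below $10^4s^2$. This lowers the sum by less than $10^4s^2$. Then set aside the largest denominators, one at a time with all their copies, until the fractions set aside sum to at least one. Call these fractions $B_2$ and the rest $B_1$. The sum of $B_1$ is some $M\ge KL^2/2$. Let $n_0$ be the largest denominator in $B_1$. Below, $n$ ranges over the denominators in $B_1$.

**A random subsum:** Define
$$u_n=\min\{c_n,\lfloor n/s\rfloor\},\qquad v_n=\frac{u_n}{n},\qquad\theta_n=\frac{w_n}{100Mv_n}.$$
We have $v_n\le1/s$, and either $v_n=w_n$ or $v_n\ge1/(2s)$. In particular, $\theta_n\le\frac12$. Independently for each $n$, with probability $\theta_n$ take a uniformly random number in $\{0,\dots,u_n\}$ of copies of $1/n$, and otherwise take none. Let $X$ be the resulting subsum. Then $\mathrm E[X]=\frac1{200}$, and each $n$ contributes at most $1/s$. By Chernoff's bound,
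$$\Pr[X\ge\tfrac1{40}]\le(e/5)^{s/40}\le N^{-2}.\tag{1}$$

Let $\varphi(\xi)=\mathrm E[e^{2\pi i\xi X}]$, and let $r_n$ be the distance from $\xi$ to the nearest multiple of $n$. For an absolute constant $c>0$,
$$|\varphi(\xi)|\le\exp\Big(-c\sum_n\theta_n\min\{1,v_nr_n\}^2\Big).\tag{2}$$
To see this, as in [15], write the factor of $\varphi(\xi)$ belonging to $n$ as $1-\theta_n+\theta_nz$, where $z$ is the average of $e^{2\pi it\xi/n}$ over $0\le t\le u_n$. Its squared modulus is at most $1-\theta_n(1-\operatorname{Re}z)$. If $v_nr_n>1$, summing the geometric series gives $|z|\le\frac12$. Otherwise, apply $1-\cos2\pi y\ge8y^2$, valid for $|y|\le\frac12$, to the terms with $t\le\max\{1,u_n/2\}$. This gives $1-\operatorname{Re}z=\Omega(v_n^2r_n^2)$.

**Decay of $\varphi$:** We claim that
$$|\varphi(\xi)|\le N^{-4}\qquad\text{for } n_0/100\le|\xi|\le N^3.\tag{3}$$
By symmetry, assume $\xi>0$. Call $n$ *resonant* if $w_nr_n^2<s^2$. If the multiple of $n$ nearest to $\xi$ is $0$, then $r_n\ge n/100$, and so $w_nr_n^2\ge n/10^4\ge s^2$. Thus, for a resonant $n$, the nearest multiple $q$ satisfies $1\le q\le2N^3$ and has at most $4L$ distinct prime factors.

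Group the resonant $n$ by the pair $(a(n),q)$. Since $n=a(n)P(n)$ and $P(n)$ divides $q$, each group has at most $4L$ members. The function $y\mapsto\min\{1/a,s^2/y^2\}$ is unimodal and has integral $4s/\sqrt a$. Therefore,
$$\sum_{n\text{ resonant}}w_n\le4L\sum_{a\le N}\;\sum_{q\in a\mathbb Z}\min\Big\{\frac1a,\frac{s^2}{(q-\xi)^2}\Big\}\le4L\sum_{a\le N}\Big(\frac2a+\frac{4s}{a^{3/2}}\Big)=O(Ls).$$
For large $K$, this is at most $M/2$.

Every other $n$ satisfies
$$\frac{w_n}{v_n}\min\{1,v_nr_n\}^2\ge\frac{sw_n}4 .$$
Indeed, if $v_n=w_n$, the left-hand side is at least $\min\{1,s^2w_n\}\ge sw_n$, since $w_n\le1/s$. If $v_n\ge1/(2s)$, then $r_n\ge s$ gives $v_nr_n\ge\frac12$, and $w_n/v_n\ge sw_n$. So the sum in (2) is at least $s/800$, and (3) holds for large $C_0$.

**Reaching the target:** Let $Z$ be the sum of two uniform variables on $[0,\frac1{2N}]$, independent of each other and of $X$. Its density is at most $2N$, and its Fourier transform has modulus at most $\min\{1,N^2/\xi^2\}$. Let $F$ be the continuous density of $X-Z$. Whenever $F(x)>0$, some subsum of $B_1$ lies in $[x,x+\frac1N]$.

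Let $F_0$ be the part of the Fourier inversion integral for $F$ that comes from $|\xi|\le n_0/100$. By (3),
$$|F-F_0|\le2N^3\cdot N^{-4}+2N^2/N^3\le\tfrac12 .$$
By (1), $F\le2/N$ outside $[-\frac1N,\frac1{40}]$, and $F$ has integral at least $1-N^{-2}$ over this interval. Hence, $\max F\ge30$. It follows that $|F_0|$ attains its maximum at a point $x_0$ of this interval, with $F_0(x_0)\ge29$.

Bernstein's inequality states that a bounded function $G$ with Fourier transform supported in $[-\beta,\beta]$ satisfies $|G'|\le2\pi\beta\sup|G|$. With $\beta=n_0/100$, it gives $F_0\ge0.9F_0(x_0)$ on $[x_0,x_0+1/n_0]$. Thus, $F>0$ on this interval.

The fractions in $B_2$ are smaller than $1/n_0$ and sum to at least one, and $0<g-x_0<1$. Adding them one at a time, we find a subsum $y$ of $B_2$, possibly empty, with $g-y\in[x_0,x_0+1/n_0]$. Then $F(g-y)>0$, so $y$ and some subsum of $B_1$ add up to a number in $[g,g+\frac1N]$. ∎

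### 3.2 Items with known frequencies

We now assume that the frequencies of the types are approximately known, and show how to handle at least about half of the weight. In the lemma, $\lambda_j$ estimates the number of items of type $j$ per unit of weight. An item is *lost* if it is discarded or ends in a planned bin that is abandoned or never closed.

**Lemma 3.** Let $S\subseteq\{20,\dots,N\}$, and let $\lambda_j>0$, for $j\in S$, satisfy $\sum_{j\in S}\lambda_j/j=1$. There are a set $T\subseteq S$ with $\sum_{j\in T}\lambda_j/j\ge\frac12$ and a deterministic online procedure, both depending only on $L$ and the $\lambda_j$, with the following properties. The procedure reads a sequence $I$ with types in $S$ and handles the items with types in $T$.

1. It always has $O(L^3)$ open planned bins, and every bin it closes has weight in $[1,1+\frac1N]$.
2. Suppose that, for each $j\in S$, the fraction of items of type $j$ in $I$ is within a factor $1\pm\frac1{40}$ of $\lambda_j/\sum_{i}\lambda_i$. If $I$ is in uniformly random order, the expected weight of lost items with types in $T$ is at most $2H(I)/N+O(L^2N)$.

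**Proof.** Let $C_1$ be a large constant, and let $\tau=C_2L^2$, where $C_2=\max\{10C_1,7K\}$. The *quota* $Q$ is the multiset with $\lfloor\tau\lambda_j\rfloor$ copies of $1/j$ for each $j$ with $\tau\lambda_j\ge C_1L$. Each type has at least $\tau\lambda_j-C_1L$ copies, and $\sum_{j=2}^N1/j\le L$. So the sum of $Q$ lies between $0.9\tau$ and $\tau$.

Divide the input into *periods* of $\lceil1.2\tau\sum_j\lambda_j\rceil\le2\tau N$ items. A complete period is *regular* if its multiset of weights contains $Q$ and sums to at most $1.5\tau$. The procedure follows two rules:

- From the item that takes the weight of a period above $1.5\tau$, it discards its items for the rest of that period.
- After an irregular period, it abandons all open planned bins and starts afresh.

Thus, all complete periods since the last restart are regular, and at most $1.5\tau$ weight is packed in any period. The procedure discards and abandons nothing else.

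Under the assumptions of Property 2, each complete period is a sample without replacement from $I$. It contains at least $1.17\tau\lambda_j$ items of type $j$ in expectation, and its expected weight lies between $\tau$ and $1.25\tau$. Chernoff's bounds hold for such samples [13]. For large $C_1$, a period is therefore irregular with probability at most
$$Ne^{-\Omega(C_1L)}+e^{-\Omega(\tau)}\le N^{-2}.$$

We show below that at most $4L\tau$ planned bins are open. A period has weight at most $\tau N$, so an irregular period loses weight at most $2\tau N$, including the abandoned bins. The same bound covers the last, incomplete period and the bins left open. There are at most $H(I)/\tau$ complete periods, and Property 2 follows.

It remains to define $T$ and the packing. Start with $Q$. For $n=N,N-1,\dots,2$, *merge* $P(n)$ copies of $1/n$ into one copy of $1/a(n)$ as often as possible. The result consists of some number $z$ of ones and a reduced multiset $B$. Its elements are the sums of disjoint sub-multisets of $Q$.

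**Case $z<\tau/2$:** Here, $B$ has sum at least $0.4\tau$, and we let $T=S$.

Planned bins will place *orders*, each for one item of a given type. An arriving item fills the oldest outstanding order for its type, if there is one. Otherwise, it goes to the *current* bin. When the current bin reaches weight at least $\frac9{10}$, its weight is $1-g$ for some $g\in[\frac1{20},\frac1{10}]$, since all types are at least $20$.

Each period starts with a fresh copy of $B$. We apply Lemma 2 to what is left of this copy, and remove a sub-multiset with sum in $[g,g+\frac1N]$. The bin orders the corresponding items of $Q$, and it is closed when they have all arrived. Meanwhile, a new bin becomes current.

At most $1+1.5\tau/0.9\le2\tau$ bins place orders in a period, and each removes a sum of at most $\frac18$. The copy of $B$ thus keeps a sum of at least $0.15\tau\ge KL^2$, so Lemma 2 always applies.

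The orders placed in one period form a sub-multiset of $Q$. By induction, a regular period fills all orders outstanding at its start. Hence, at most $4\tau+1$ planned bins are open.

**Case $z\ge\tau/2$:** Let $Q'\subseteq Q$ consist of the fractions that were merged into the $z$ ones, and let $T$ be the set of their denominators. Then $\sum_{j\in T}\lambda_j/j\ge z/\tau\ge\frac12$.

Let $V$ be the set of nodes $n\ge2$ on the paths from $T$ to the root. For $n\in V$, let $c_n$ be the multiplicity of $1/n$ in $Q'$, and let $e_n\ge1$ be the number of merges at $n$ that went into the $z$ ones. Then
$$P(n)\,e_n=c_n+\sum_{n'\in V:\;a(n')=n}e_{n'} .\tag{4}$$
These merges at $n$ involve fractions of $Q'$ with total $e_n/a(n)$, and each fraction takes part in at most $L$ merges. Therefore,
$$\sum_{n\in V}\frac1{a(n)}\le L\tau.\tag{5}$$

We divide planned bins into *slots*. A *request* at $n$ returns a slot of size $1/n$, as follows.

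- A request at $1$ opens a new planned bin and returns all of it.
- A request at $n\ge2$ takes a free slot of size $1/n$. If there is none, it first makes a request at $a(n)$ and splits the slot obtained into $P(n)$ free slots of size $1/n$.

An item of type $j\in T$ is placed in the slot returned by a request at $j$. A bin with no free slots is closed. Its weight is then exactly one.

Between items, there are fewer than $P(n)$ free slots of size $1/n$. By (5), all free slots together have size at most $L\tau$.

Exactly every $P(n)$th request at $n$ causes a request at $a(n)$. By (4) and downward induction on $n$, a regular period makes at least $P(n)e_n\ge P(n)$ requests at each $n\in V$. So every slot that is free at the start of a regular period is taken during that period. It is then filled, or split into slots belonging to a deeper node of the tree. Consequently, each regular period increases the least depth of a free slot in any bin that was open at its start and remains open.

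The tree has depth at most $L$, so every open bin was opened in the current period or one of the $L$ preceding ones. These bins consist of free slots and of items from those periods. Their number is at most $L\tau+1.5\tau(L+1)\le4L\tau$. ∎

### 3.3 Arbitrary items

We learn the frequencies from an initial sample and apply Lemma 3 repeatedly.

**Theorem 3.** For every $k\ge2$, there is a deterministic reasonable algorithm $\mathsf A$ with at most $m=O(\log^4k)$ open bins such that, for all $I$,
$$\mathsf A_R(I)\ge\Big(1-\frac1k\Big)H(I)-k^{O(1)}.$$
The worst order loss of $\mathsf A$ is $O(1/m)$.

**Proof.** Let $L$ be the larger of $\lceil2\log_2k\rceil$ and a sufficiently large constant. Each type $j\le L^4$ gets its own lane, in which every closed bin has weight one. All types above $N$ share one lane, in which every closed bin has weight below $1+\frac1N$. The remaining items are called *medium*. They are packed in a separate set of lanes, using Lemma 1. Let $H'$ be their total weight.

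**The algorithm for medium items:** Discard the first $N^9$ medium items, and let $\hat f_j$ be the fraction of them that have type $j$. Let $S_1=\{j:\hat f_j\ge N^{-3}\}$. For $i=1,\dots,L$, as long as $S_i$ is nonempty, apply Lemma 3 to $S_i$ with
$$\lambda_j=\hat f_j\Big/\sum_{\ell\in S_i}\frac{\hat f_\ell}{\ell}.$$
This gives a set $T_i$ and a procedure. Let $S_{i+1}=S_i\setminus T_i$.

The procedures run side by side. The $i$th reads all later items with types in $S_i$ and handles those with types in $T_i$. Medium items handled by no procedure are discarded. Each procedure needs $O(L^3)$ lanes, so $m=\Theta(L^4)$ lanes suffice in total.

In any order, every bin closed by a lane has weight below $1+L^{-4}$. This proves the claim on the worst order loss.

**The sample:** If there are fewer than $2N^{13}$ medium items, then $H'$ is absorbed by the additive constant. Assume there are at least that many. By Hoeffding's inequality [13], with probability at least $1-2Ne^{-2N}\ge1-\frac1N$, every $\hat f_j$ is within $N^{-4}$ of the frequency of $j$ among all medium items. Removing the sample changes each frequency by at most $N^{-4}$.

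Condition on such a sample. The remaining medium items arrive in uniformly random order, and their frequencies $f_j$ satisfy $|f_j-\hat f_j|\le2N^{-4}$. For $j\in S_1$, the relative error is at most $2/N$. Hence, Property 2 of Lemma 3 applies to every procedure.

**The lost weight:** Apart from the sample, medium items are lost in three ways.

- Each type outside $S_1$ has $f_j\le2N^{-3}$. These types contribute at most $2LN^{-3}$ to the average weight of a remaining medium item, which is at least $1/N$. Their total weight is therefore at most $H'/N$.
- The sum $\sum_{j\in S_i}\hat f_j/j$ is at least halved in each step. The types of $S_1$ that lie in no $T_i$ thus have total weight at most $2H'/N$.
- The procedures lose an expected weight of at most $2LH'/N+O(L^3N)$ in total.

All other medium items end in closed planned bins of weight between $1$ and $1+\frac1N$. These bins are covered, since the size of an item is at least its weight. Including the probability $1/N$ of a bad sample, and adding the lanes for the other items, we get
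$$\mathsf A_R(I)\ge\Big(1-\frac{2L+5}{N}\Big)H(I)-N^{O(1)}.$$
Finally, $(2L+5)/N\le N^{-1/2}\le1/k$ and $N=k^{O(1)}$. ∎

**Corollary 1.** The algorithm $\mathsf A$ of Theorem 3 satisfies
$$\mathsf A_R(I)\ge\Big(1-\frac2k\Big)\mathrm{DH}_\ell(I)-k^{O(1)}$$
for all $I$ and all $\ell\ge k$. If all items are unit fractions, then $\mathsf A_R(I)\ge(1-\frac1k)\mathrm{OPT}(I)-k^{O(1)}$, where $\mathrm{OPT}$ is an optimal offline algorithm.

**Proof.** By Proposition 1, $\mathrm{DH}_\ell(I)\le(1+\frac1k)H(I)$. For unit fractions, $\mathrm{OPT}(I)\le H(I)$. ∎

On some inputs, such as uniformly distributed items, DNF is better than Dual Harmonic [6]. With randomization, a standard argument lets one algorithm keep up with both.

**Corollary 2.** For every $k\ge2$, there is a randomized reasonable algorithm $\mathsf A'$ with $O(\log^4k)$ open bins and random order loss at most $2/k$, such that $\mathsf A'(I)\ge(1-\frac1k)\mathrm{DNF}(I)-k^{O(1)}$ on every sequence $I$.

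**Proof.** Take $\mathsf A$ and $m$ from Theorem 3, and let $\varepsilon=1/(2k)$. Simulate both $\mathsf A$ and DNF. Cut the input into blocks, ending a block when its total size reaches $2m/\varepsilon$. The *gain* of an algorithm in a block is the number of bins it closes there, which is at most $G=2m/\varepsilon+m+1$.

Before each block, select one of the two algorithms by the multiplicative weights rule. For two alternatives with gains in $[0,G]$, this rule has expected total gain at least $1-\varepsilon$ times that of the better one, minus $G(\ln2)/\varepsilon$ [1]. In the block, copy the selected algorithm's choices of lanes. As in Lemma 1, this covers at least its gain minus $m$ bins.

If $I$ has total size $v$, these deductions add up to at most $\varepsilon v/2+m$, while both algorithms cover at least $v/2-m$ bins. Hence, on every sequence,
$$\mathsf A'(I)\ge(1-2\varepsilon)\max\{\mathsf A(I),\mathrm{DNF}(I)\}-k^{O(1)}.$$
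Both claims follow. ∎

Thus, keeping up with $\mathrm{DH}_k$ in random order takes $(\log k)^{\Theta(1)}$ open bins.

## 4 Concluding Remarks

We set out from the conclusion in [6] that a random order takes away the advantage of Dual Harmonic. Multiset by multiset, this does not hold for DNF, and Theorem 2 shows that no fixed number of open bins brings the loss to zero. It does hold, up to a fraction $2/k$ and an additive constant, once $O(\log^4k)$ bins may be open. In worst order, polynomially many bins remain necessary.

We have not determined the power of $\log k$, which lies between $1$ and $4$. In our algorithm, the length of a period accounts for two logarithmic factors, the depth of the tree for one, and the repeated use of Lemma 3 for one. Bringing the power below $2$ by this method would require a stronger form of Lemma 2, and this appears to be close to the question of Erdős and Graham. We have also made no attempt to optimize the additive constant or to find the subsums in Lemma 2 efficiently.
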